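\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem*{featassumption}{Assumption 1$'$}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\ltwo}[1]{\lVert #1\rVert_2}
\newcommand{\lF}[1]{\lVert #1\rVert_F}

\title{The Tree Loss: A Short Proof of the Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tree loss of Wang and Izbicki lets similar classes share parameters through a cover tree on the labels.
With $k$ labels of doubling dimension $c$ and $n$ data points,
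their main theorem bounds the generalization error of stochastic gradient descent by $O(\sqrt{\log k/n})$ for $c\le1$ and by $O(\sqrt{k^{1-1/c}/n})$ for $c>1$.

We give a short proof that applies one packing bound to each whole level of the tree.
It needs no reduction to balanced trees, improves both constants, and shows that the logarithm is unnecessary.
Like the original proof, it takes the loss to be Lipschitz in the tree parameters.
We show that bounded features, which the original treats as an equivalent hypothesis, do not suffice for the theorem,
and that they do suffice once the step size may depend on depth.
\end{abstract}

\section{Introduction}

When stochastic gradient descent (SGD) trains a linear classifier with the cross entropy loss,
the textbook bound on the generalization error grows like $\sqrt k$ in the number of classes.
\citet{wang2022tree} reduce this growth by writing each class's parameter vector as a sum along a path in a cover tree.
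Their Corollary~2 gives the bounds\footnote{The first denominator is typeset there as $\sqrt2\,n$. Their introduction and their Lemmas 1 and 3 show that $\sqrt{2n}$ is meant.}
\begin{equation}
\label{eq:original}
\lambda B\rho\sqrt{\frac{\log_2k}{2n}}\quad(c\le1),
\qquad\qquad
\lambda B\rho\sqrt{\frac{5k^{1-1/c}}{n}}\quad(c>1).
\end{equation}
Here $c$ and $\lambda$ are the doubling dimension and distortion of a metric on the labels,
$B$ is the scale of the optimal parameters, $\rho$ is a Lipschitz constant, and $n$ is the sample size.

This paper derives both rates from one line of calculation, Eq.~\eqref{eq:key}.
A second line gives the constant in the case $c\le1$.
The result, Corollary~\ref{cor:main}, is \eqref{eq:original} with $\frac12$ improved to $\frac38$ and $5$ improved to $4$.

Corollary~\ref{cor:main} keeps two conventions of the original proof, and we examine both.
First, $\rho$ is the Lipschitz constant of the loss being optimized.
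Wang and Izbicki introduce $\rho$ as a bound on the features and call the two conditions equivalent.
They are not, and \emph{with only the feature bound the theorem is false} (Proposition~\ref{prop:counter}).
Second, a node at depth $t$ lies within $B2^{-t}$ of its parent.
This normalization affects only the absolute constants (Theorem~\ref{thm:free}).

Section~\ref{sec:related} compares our argument with earlier ones.
Sections~\ref{sec:problem} and~\ref{sec:tree} set up the learning problem and the tree loss,
and Section~\ref{sec:theory} states the results.
The entire proof of the main bound is in Appendices~\ref{app:sgd} and~\ref{app:main}.
The rest of the appendix concerns only the two conventions.

\section{Related Work}
\label{sec:related}

Earlier work supplies both the learning model and the geometry.
Writing class vectors as sums along the paths of a label tree goes back at least to \citet{dekel2004large}.
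The only previous argument for \eqref{eq:original} that we know is that of \citet{wang2022tree}.
We keep their plan, which is to bound the norm of the matrix of parent--child differences and insert it into the standard SGD estimate.
To bound that norm, they cite a bound of $4^c$ on the number of children,
pass without proof to a perfectly balanced tree,
and evaluate a growing geometric series up to that tree's height.
Their constant for $c>1$ then comes from the integrality of the branching factor.
We need none of these steps, because our series converges.

On the geometric side, our packing bound is a standard fact about doubling metrics \citep{gupta2003bounded,krauthgamer2004navigating},
and sums of edge lengths have been studied for minimum spanning trees.
\citet{smid2010combinatorial} finds the orders $\log k$ and $k^{1-1/c}$ for their largest possible total length.
\citet{kozma2006minimal} show that sums of powers of their edge lengths stay bounded once the power exceeds the upper box dimension.
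Our Lemma~\ref{lem:norm} is an elementary estimate of the same kind for cover trees, and it uses neither result.

Our treatment of bounded features also has precedents.
\citet{choi2015normalized} weight the nodes of a hierarchical SVM to compensate for unbalanced trees.
Learning the increments at each scale separately is the idea behind chaining algorithms for online regression \citep{gaillard2015chaining,liautaud2024minimax}.
Theorem~\ref{thm:free}(b) applies these ideas to the tree loss.

\section{Problem Setting}
\label{sec:problem}

Data points $(\x,y)\in\R^d\times[k]$, with $k\ge2$, are drawn independently from a distribution $D$.
A matrix $W$ with rows $\w_1,\dots,\w_k\in\R^d$ has cross entropy loss
\[
\ell(W;(\x,y))=-\log p_y,
\qquad
p_i=\frac{\exp(-\w_i^T\x)}{\sum_{j=1}^k\exp(-\w_j^T\x)},
\]
and true loss $L_D(W)=\E\ell(W;(\x,y))$.
We fix a minimizer $W^*$ of $L_D$.
The loss is convex in $W$, and it does not change when the same vector is subtracted from every row.

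The labels carry a metric $\delta$.
Its doubling dimension is the least $c$ such that every closed ball is covered by at most $2^c$ closed balls of half the radius.
If $c<1$, then one ball suffices at each halving and there is only one label.
Hence $c\ge1$, and the case $c\le1$ of \eqref{eq:original} is the case $c=1$.

\section{The Tree Loss}
\label{sec:tree}

\subsection{The Cover Tree}

A cover tree \citep{beygelzimer2006cover} with base $2$ and scale $R>0$ consists of nested levels
\[
\{o\}=C_0\subseteq C_1\subseteq\dots\subseteq C_h=[k].
\]
Its nodes at depth $t$ are the pairs $(i,t)$ with $i\in C_t$.
Writing $r_t=R2^{-t}$, it satisfies two invariants.
\begin{itemize}
\item \emph{Covering.} Each node $(i,t)$ with $t\ge1$ has a parent $(j,t-1)$ with $\delta(i,j)\le r_t$, and $j=i$ whenever $i\in C_{t-1}$.
\item \emph{Separation.} Distinct labels in $C_t$ are more than $r_t/2$ apart.
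\end{itemize}
Let $k_t=|C_t|$.
We call a node \emph{new} if its label differs from its parent's, so there are $k_t-k_{t-1}$ new nodes at depth $t$.

\subsection{The $U$-Tree and $V$-Tree Losses}

A tree parameterization attaches a vector $\vv_a\in\R^d$ to some of the nodes $a$ and sets
\[
\w_i=\sum_{a\in P_i}\vv_a,
\]
where $P_i$ is the set of those nodes on the path from $(i,h)$ to the root that carry a vector.
The $U$-tree attaches vectors to the root and the new nodes.
The $V$-tree attaches them to the root and all nodes that have a sibling,
that is, to every node that remains after chains of only children are contracted.

Our upper bounds need only that every new node carries a vector, so they cover both variants at once.
We write $A$ for the matrix with rows $\vv_a$, and $\ell(A;\cdot)$ and $L_D(A)$ for the losses of the resulting $W$.

\subsection{Intuition}

A new node at depth $t$ contributes about $4^{-t}$ to the squared norm of the optimal parameters.
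Counting children one parent at a time allows $4^{ct}$ such nodes.
The levels then contribute nondecreasing amounts, and one must know where the tree ends.
But separation holds across a whole level, which limits the count to $2^{c(t+2)}$.
The count is also at most $k$.
A weighted geometric mean of these two bounds grows only like $2^t$, so the sum converges whatever the shape of the tree.

\section{Theoretical Results}
\label{sec:theory}

\subsection{The Main Bound}

SGD starts at $A_1=0$, takes the steps $A_{s+1}=A_s-\eta\nabla\ell(A_s;(\x_s,y_s))$, and returns $\bar A=\frac1n\sum_{s=1}^nA_s$.
Its generalization error is $\E L_D(\bar A)-L_D(A^*)$, where $A^*$ is any minimizer of $L_D$.

\begin{assumption}
\label{ass:lip}
For each data point, $\ell(A;(\x,y))$ is $\rho$-Lipschitz in $A$ with respect to the Frobenius norm.
\end{assumption}

The usual analysis of SGD reduces the problem to finding a minimizer of small norm.

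\begin{lemma}
\label{lem:sgd}
Let Assumption~\ref{ass:lip} hold, let $\beta>0$, and suppose some minimizer satisfies $\lF{A^*}\le\beta$.
Then SGD with $\eta=\beta/(\rho\sqrt n)$ has generalization error at most $\beta\rho/\sqrt n$.
\end{lemma}

The next two assumptions are those of \citet{wang2022tree}.

\begin{assumption}
\label{ass:B}
Every row of $W^*$ has norm at most $B$.
\end{assumption}

\begin{assumption}
\label{ass:metric}
The tree is a cover tree for $\delta$, and there is a $\lambda\ge1$ with
$\delta(i,j)/\lambda\le\ltwo{\w_i^*-\w_j^*}\le\lambda\,\delta(i,j)$ for all $i,j\in[k]$.
\end{assumption}

\begin{lemma}
\label{lem:norm}
Under Assumption~\ref{ass:metric}, some minimizer satisfies $\lF{A^*}^2\le4\lambda^2R^2k^{1-1/c}$.
When $c=1$, it also satisfies $\lF{A^*}^2\le\frac38\lambda^2R^2\log_2k$.
\end{lemma}

Wang and Izbicki describe the covering invariant with $R=1$ and apply it, in the proof of their Lemma~3, with $R=B$.
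Under the latter normalization, Lemmas~\ref{lem:sgd} and~\ref{lem:norm} give their theorem.

\begin{corollary}
\label{cor:main}
Let Assumptions~\ref{ass:lip}--\ref{ass:metric} hold with $R\le B$, and run SGD on the $U$-tree or $V$-tree loss with the step size given by Lemmas~\ref{lem:sgd} and~\ref{lem:norm}.
For every $c$,
\[
\E L_D(\bar A)-L_D(A^*)\le\lambda B\rho\sqrt{\frac{4k^{1-1/c}}n},
\]
and when $c\le1$ we also have
\[
\E L_D(\bar A)-L_D(A^*)\le\lambda B\rho\sqrt{\frac{3\log_2k}{8n}}.
\]
In particular, both bounds in \eqref{eq:original} hold.
\end{corollary}

\subsection{The Two Conventions}

The following is the condition that Wang and Izbicki identify with Assumption~\ref{ass:lip}.

\begin{featassumption}
Every data point satisfies $\ltwo\x\le\rho$.
\end{featassumption}

One SGD step changes every vector along a path, so under this condition the Lipschitz constant can grow with the height of the tree.
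No choice of step size compensates for this.

\begin{proposition}
\label{prop:counter}
For arbitrarily large $k$, there is a problem satisfying Assumptions $1'$, \ref{ass:B} and~\ref{ass:metric}
with $\rho=1$, $\lambda=2$, $c=1$ and $R=B=O(\log k)$ that has the following property.
For $n=\lfloor k^{1/3}\rfloor$ and every $\eta>0$, SGD on the $V$-tree loss has generalization error at least $1/100$.
\end{proposition}

On these problems \eqref{eq:original} tends to zero, so under Assumption $1'$ it fails even up to a constant factor.
Our last result restores the rates by giving each depth its own step size.
It also removes the restriction on $R$, although with larger constants than those of \eqref{eq:original}.

\begin{theorem}
\label{thm:free}
Let Assumptions~\ref{ass:B} and~\ref{ass:metric} hold, with any scale $R$.
Put $K=k^{1-1/c}$, $\sigma_t=\lambda r_t/(2B)$ and $\mu_t=\min(\sigma_t,1/\sigma_t)$.
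\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:lip}, SGD with step size $(12\lambda B/\rho)\sqrt{K/n}$ has generalization error at most $12\lambda B\rho\sqrt{K/n}$.
\item[(b)] Under Assumption $1'$, SGD with step size $(4\lambda B/\rho)\sqrt{\mu_tK/n}$ for the vectors at depth $t$ has generalization error at most $56\lambda B\rho\sqrt{K/n}$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

The generalization bound for the tree loss follows from a packing bound and the series $\sum_t2^{-t}$.
The shape of the tree plays no part in bounding the optimal parameters.
It does affect the Lipschitz constant, and step sizes that depend on depth remove that effect.

\appendix

\section{Theoretical Results (Supplement)}

\subsection{SGD Background}
\label{app:sgd}

For completeness we include the standard argument \citep[Theorem 14.8]{shalev2014understanding}.
It applies whenever $W$ is a linear function of $A$.

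\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
Let $g_s$ be the gradient used at step $s$, so that $\lF{g_s}\le\rho$ and
\[
2\eta\langle g_s,A_s-A^*\rangle=\lF{A_s-A^*}^2-\lF{A_{s+1}-A^*}^2+\eta^2\lF{g_s}^2.
\]
The loss is convex and the $s$th data point is independent of $A_s$, so $\E\langle g_s,A_s-A^*\rangle\ge\E L_D(A_s)-L_D(A^*)$.
Averaging over $s$ and applying Jensen's inequality bounds the generalization error by
$\beta^2/(2\eta n)+\eta\rho^2/2=\beta\rho/\sqrt n$.
\end{proof}

\subsection{Bounding the Tree Loss}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Give each new node $(i,t)$ the vector $\w_i^*-\w_j^*$, where $j$ is its parent's label, and set all other vectors to zero.
The sum along $P_i$ telescopes to $\w_i^*-\w_o^*$.
So this matrix $A^*$ has the same loss as $W^*$ and is a minimizer.
By covering and Assumption~\ref{ass:metric},
\[
\lF{A^*}^2\le\lambda^2R^2S,
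\qquad\text{where}\quad
S=\sum_{t=1}^h4^{-t}(k_t-k_{t-1}).
\]
Every label is within $r_1+r_2+\dots=R$ of $o$.
Applying the doubling property $t+2$ times covers the labels by at most $2^{c(t+2)}$ balls of radius $r_t/4$.
By separation, each ball holds at most one point of $C_t$.
Thus $k_t^{1/c}\le2^{t+2}$, and since $k_t\le k$,
\begin{equation}
\label{eq:key}
S\;\le\;\sum_{t=1}^h4^{-t}\,k_t^{1/c}\,k_t^{1-1/c}\;\le\;k^{1-1/c}\sum_{t=1}^\infty2^{2-t}\;=\;4k^{1-1/c}.
\end{equation}

Now let $c=1$.
Then $k_t\le4^t$ for all $t$.
For $t\ge2$ this follows from $k_t\le2^{t+2}$, and for $t=1$ two halvings suffice because $C_1$ lies within $r_1$ of $o$.
The slope of a chord of $\log_2$ decreases as either endpoint moves right, and on $[4^{t-1},4^t]$ it equals $\frac83\,4^{-t}$.
Therefore
\[
4^{-t}(k_t-k_{t-1})\le\tfrac38(\log_2k_t-\log_2k_{t-1}),
\]
and summing over $t$ gives $S\le\frac38\log_2k$.
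\end{proof}

This completes the proof of Corollary~\ref{cor:main}.

\paragraph{A better exponent.}
For any $\gamma<2$ with $1\le\gamma\le c$, we may instead split $k_t=k_t^{\gamma/c}k_t^{1-\gamma/c}$ in \eqref{eq:key}. This gives
\begin{equation}
\label{eq:gamma}
S\le\frac{4^\gamma}{2^{2-\gamma}-1}\,k^{1-\gamma/c}.
\end{equation}
So the bound in Corollary~\ref{cor:main} can be made independent of $k$ for every $c<2$.

\subsection{Arbitrary Scales and Bounded Features}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Use the same minimizer $A^*$, and let $E_t$ be the sum of the squared norms of its rows at depth $t$.
By Assumptions~\ref{ass:B} and~\ref{ass:metric}, the labels have diameter at most $2\lambda B$.
If $E_t>0$, then $k_t\ge2$, so separation gives $r_t<4\lambda B$.
The least integer $m$ with $2\lambda B2^{-m}\le r_t/4$ is then positive, and the packing argument above gives
\[
k_t^{1/c}\le2^m<16\lambda B/r_t=8\lambda^2/\sigma_t.
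\]
Each row at depth $t$ has norm at most $\min(2B,\lambda r_t)=2B\min(1,\sigma_t)$. Hence
\begin{equation}
\label{eq:energy}
E_t\le K\cdot\frac{8\lambda^2}{\sigma_t}\cdot4B^2\min(1,\sigma_t)^2=32\lambda^2B^2K\mu_t.
\end{equation}
Since $\sigma_t$ halves at each depth, splitting the sums at $\sigma_t=1$ gives
$\sum_t\mu_t\le4$ and $\sum_t\sqrt{\mu_t}\le2/(1-2^{-1/2})<7$.
Thus $\lF{A^*}^2\le128\lambda^2B^2K$, and Lemma~\ref{lem:sgd} with $\beta=12\lambda B\sqrt K$ proves (a).

For (b), let $T_a$ be the set of labels whose leaves descend from node $a$. Then
\begin{equation}
\label{eq:grad}
\nabla_{\vv_a}\ell=\Big(\mathbf 1[y\in T_a]-\sum_{i\in T_a}p_i\Big)\x.
\end{equation}
The sets $T_a$ at one depth partition $[k]$, and two probability vectors have squared distance at most $2$.
So each depth contributes at most $2\rho^2$ to the squared norm of the gradient.

Substitute $\vv_a=\mu_t^{1/4}\tilde\vv_a$ at depth $t$.
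In the new variables, the squared Lipschitz constant is at most $2\rho^2\sum_t\sqrt{\mu_t}\le14\rho^2$.
By \eqref{eq:energy}, the minimizer has squared norm $\sum_tE_t/\sqrt{\mu_t}\le224\lambda^2B^2K$.
Lemma~\ref{lem:sgd} now gives error at most $56\lambda B\rho\sqrt{K/n}$ with $\eta=(4\lambda B/\rho)\sqrt{K/n}$.
Finally, a step of size $\eta$ on $\tilde\vv_a$ is a step of size $\eta\sqrt{\mu_t}$ on $\vv_a$.
\end{proof}

\paragraph{Shallow trees.}
The gradient \eqref{eq:grad} vanishes at the root, so Assumption $1'$ implies Assumption~\ref{ass:lip} with constant $\rho\sqrt{2h}$.
Combine this with \eqref{eq:gamma}, taking $\gamma>1$ when $c>1$.
For fixed $c$, $R\le B$ and $h=O(\log k)$, it follows that unmodified SGD attains the rates in \eqref{eq:original} under Assumption $1'$ too.

\subsection{A Deep Tree on Which SGD Fails}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $B$ be large, and put $k=2\lceil e^{B/2}/6\rceil$ and $R=B$.

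\emph{The data.}
Take $d=1$, $\x=1$ and $\w_i^*=-B2^{-i}$, and draw label $i$ with probability $\pi_i=\exp(B2^{-i})/Z$, where $Z$ normalizes.
Then $L_D(W)-L_D(W^*)=\mathrm{KL}(\pi\,\|\,p)$, so $W^*$ is a minimizer.
For $i\ge2$, convexity gives $0\le\exp(B2^{-i})-1\le2^{2-i}e^{B/4}$.
Hence $Z=e^{B/2}+k+O(\sqrt k)=(4+o(1))k$.
It follows that $\pi_1\to3/4$, and that $\pi_i\ge1/(5k)$ for all $i$ once $B$ is large.

\emph{The tree.}
For $i\ne j$ let $\delta(i,j)=\frac34B2^{-\min(i,j)}$.
This is an ultrametric, and $\ltwo{\w_i^*-\w_j^*}/\delta(i,j)\in[\frac23,\frac43]$, so $\lambda=2$ is valid.
Every ball is a single point or a tail $\{j,\dots,k\}$.
A tail is covered by the balls of half the radius around $j$ and $k$, so $c=1$.
The levels $C_t=\{1,\dots,t\}\cup\{k\}$ for $0\le t<k$ form a cover tree in which $(t,t)$ has parent $(k,t-1)$.
In the $V$-tree,
\[
M_{ij}:=|P_i\cap P_j|=\min(i,j)+\mathbf 1[i=j<k].
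\]
By \eqref{eq:grad}, an SGD step on label $y$ adds $\eta M(e_y-p)$ to the vector $z$ of logits $z_i=-\w_i$, where $e_y$ is the $y$th standard basis vector.
Let $\bar z$ be the logits of $\bar A$.

\emph{Small steps: $\eta\le1/(6n)$.}
The first row of $M$ minus the second is $(1,-2,-1,\dots,-1)$, so a step changes $z_1-z_2$ by at most $3\eta$.
Thus $\bar z_1-\bar z_2\le\frac12$, and $\bar A$ gives label $1$ probability $p_1\le1/(1+e^{-1/2})<\frac23$.
By Pinsker's inequality $\mathrm{KL}(\pi\,\|\,p)\ge2(\pi_1-p_1)^2$, the error is at least $\frac1{72}-o(1)$.

\emph{Large steps: $\eta>1/(6n)$.}
Let $F(z)=\frac2k\sum_{i>k/2}z_i-z_1$.
The loss on label $i$ is at least $\Delta_i=\max_jz_j-z_i\ge0$.
So the true loss at $z$ is at least
\[
\frac1{10}\Big(\Delta_1+\frac2k\sum_{i>k/2}\Delta_i\Big)\ge\frac{|F(z)|}{10}.
\]
Condition on $y_1,\dots,y_{n-2}$ and write $y=y_{n-1}$.
Then $F(\bar z)=\alpha+(\eta/n)F(Me_y)$ for a constant $\alpha$.
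We have $F(Me_1)=-1$, and $F(Me_y)\ge k/2$ for $y>k/2$.
So $|F(\bar z)|\ge\eta k/(4n)$ holds on the event $\{y=1\}$ if $\alpha\le-\eta k/(4n)$, and on the event $\{y>k/2\}$ otherwise.
Each event has probability at least $1/10$, and therefore
\[
\E L_D(\bar A)\ge\frac{\eta k}{400n}\ge\frac{k}{2400n^2}\ge\frac{k^{1/3}}{2400}.
\]
Since $L_D(A^*)\le L_D(0)=\log k$, the error tends to infinity.

Neither lower bound depends on $\eta$, and both exceed $1/100$ when $B$ is large.
\end{proof}

\end{document}
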